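# WITHOUT THE ENDPOINT CONDITION, CONVEX-VALUED DEMICONTRACTIVE MAPPINGS OF THE PLANE HAVE NEAREST-POINT QUERY COMPLEXITY $\varepsilon^{-4/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

Convergence theorems for equilibrium problems with multivalued demicontractive fixed point constraints usually require $Tp=\{p\}$ at every fixed point. We determine the cost of dropping this condition in the plane. The mappings have compact convex values, a solution lies in the unit ball, and a query at $x$ returns the point of $Tx$ nearest to $x$. The optimal worst-case number of queries needed to reach residual $\varepsilon$ is then $\varepsilon^{-4/3+o(1)}$. The upper bound covers finitely many mappings together with a pseudomonotone Lipschitz-type bifunction, with known constants. The lower bound holds for randomized algorithms and a single, possibly discontinuous, quasi-nonexpansive mapping. In $\mathbb R^d$, $d\ge2$, the lower bound is $\varepsilon^{-(d-2/3)+o(1)}$.

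Keywords: equilibrium problem, fixed point problem, demicontractive mapping, endpoint condition, query complexity, point-line incidences.

MSC2020: 47H04, 47J25, 52C10, 65K15, 68Q17.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a Hilbert space $H$, a bifunction $f:H\times H\to\mathbb R$ and multivalued mappings $T_i$ on $H$. We seek $p\in C$ such that

$$f(p,y)\ge0\quad\forall y\in C,\qquad p\in T_ip\quad\forall i. \tag{1}$$

For pseudomonotone $f$, a standard tool for the first part of (1) is the extragradient step of Tran et al. [15]:

$$\begin{cases}v(x)=\arg\min\{\lambda f(x,y)+\frac12\|y-x\|^2:y\in C\},\\ w(x)=\arg\min\{\lambda f(v(x),y)+\frac12\|y-x\|^2:y\in C\}.\end{cases}\tag{2}$$

Jolaoso and Aphane [8] and, more recently, Wang, Yao and Yin [17] combined a half-space version of (2) with inertial, Mann and viscosity steps. They obtained strong convergence to a solution of (1) for demicontractive mappings. Assumption 3.1 of [17] contains the *endpoint condition*

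$$T_ip=\{p\}\quad\text{whenever }p\in T_ip. \tag{3}$$

It gives $\|y-p\|\le\mathcal H(T_ix,T_ip)$ for $y\in T_ix$, and so converts a hypothesis on Hausdorff distances into an estimate for the selected point. Condition (3) has long accompanied multivalued Mann iterations, see [14]. Shahzad and Zegeye [13] avoided it by selecting a point of $Tx$ nearest to $x$, but they imposed nonexpansiveness on this selection.

We ask how well any algorithm can do with nearest-point selections when (3) is simply deleted. For one mapping of the plane with a fixed point in the unit disc, the answer is as follows.

| Demicontractive mapping | Queries to reach residual $\varepsilon$ |
|---|---|
| with (3) | $O(\log(1/\varepsilon))$ |
| without (3), compact convex values | $\varepsilon^{-4/3+o(1)}$ |
| without (3), arbitrary compact values | $\Theta(\varepsilon^{-2})$ |

The first and last rows are elementary (Remarks 3.1 and 3.2). The middle row is our main result. Query lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [6], and the complexity of set-valued contractions is studied in [16]. We know of no earlier sharp exponent for the present class.

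Without (3), a query excludes only the inside of a thin parabola instead of a half-plane. We are thus led to count points in a disc, each being the focus of a parabola that avoids all the others. The closest earlier work concerns strips. Cohen, Pohoata and Zakharov [2] proved that at most $\delta^{-3/2-o(1)}$ points of the unit square can each lie on the axis of a strip of width $\delta$ avoiding the others. Pohoata [10] showed that this is sharp by using totally real number fields, after constructions of Logunov and Zakharov [9] and Hunter et al. [7].

Our problem differs in three ways. A parabola has a different width at each distance from its focus, so all scales interact. It extends in only one direction, whereas the incidence theorem of [2] concerns full lines. Finally, an algorithm may query any point, so a lower bound needs an almost empty parabola at every point of the plane. This is a Nikodym-type property, whose finite field analogue for lines is studied in [7].

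For the upper bound we follow the framework of [2]: phase space boxes, a Lipschitz branching function and the high-low inequality. We add a one-sided incidence count and a different selection of scales. For the lower bound we use the trace and norm mechanism of [10], Behrend's sphere trick [1] and a nested construction in the spirit of [9]. Three quadratic constraints supply the Nikodym-type property at every level.

## 2. Preliminaries

We work in Euclidean space $\mathbb R^d$, with closed unit ball $\mathbb B$ and Hausdorff metric $\mathcal H$. We write $A\lesssim B$ for $A=O(B)$. A mapping $T$ on $\mathbb R^d$ with nonempty compact values and $F(T)=\{p:p\in Tp\}\neq\emptyset$ is *$\kappa$-demicontractive*, $0\le\kappa<1$, if

$$\mathcal H(Tx,Tp)^2\le\|x-p\|^2+\kappa\operatorname{dist}(x,Tx)^2\quad\forall x\in\mathbb R^d,\ p\in F(T).$$

It is *quasi-nonexpansive* if $\kappa=0$. The mapping $I-T$ is *demiclosed at zero* if $x_n\to x$ and $\operatorname{dist}(x_n,Tx_n)\to0$ imply $x\in F(T)$.

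A bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It is of *Lipschitz type* with constants $c_1,c_2>0$ if

$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in\mathbb R^d.$$

For a unit vector $e$ and $a>0$, put

$$\Phi_e(v)=\|v\|-\langle v,e\rangle,\qquad \Pi_a(x,e)=\{q:\Phi_e(q-x)<a\}.$$

The function $\Phi_e$ is nonnegative and 2-Lipschitz. The set $\Pi_a(x,e)$ is the inside of a paraboloid with focus $x$ that opens in the direction $e$.

In the plane, let $e$ point along $(1,\theta)$ with $|\theta|\le1$, and let $v=\tau(1,\theta)+(0,D)\ne0$. Then

$$\Phi_e(v)\ge\frac{D^2}{4(\sqrt2|\tau|+|D|)}, \tag{4}$$

because $2\|v\|\Phi_e(v)\ge\|v\|^2-\langle v,e\rangle^2\ge D^2/2$. If $\tau\ge0$, then also

$$\Phi_e(v)\le2|D|,\qquad 2\tau\Phi_e(v)\le D^2. \tag{5}$$

Indeed, with $L=\tau\sqrt{1+\theta^2}$ we have $\Phi_e(Le)=0$ and $D^2=\|v-Le\|^2\ge2L\Phi_e(v)$.

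A triple $\omega=(t,y,\theta)$ represents the point $(t,y)$ together with the line of slope $\theta$ through it. We set $D(\omega,\omega')=y'-y-\theta(t'-t)$, so that

$$D(\omega,\omega'')=D(\omega,\omega')+D(\omega',\omega'')+(\theta'-\theta)(t''-t'). \tag{6}$$

**Lemma 2.1** (Turán). *A graph with $n$ vertices and average degree at most $q$ has an independent set of size at least $n/(q+1)$.*

**Lemma 2.2** (standard, see [10]). *There are totally real number fields in $\mathbb R$ of arbitrarily large degree $k$. The ring of integers $\mathcal O$ of such a field is a lattice of rank $k$ for the integer-valued inner product $\operatorname{Tr}(\alpha\beta)$. The associated norm satisfies $|\alpha|\le\|\alpha\|_*$ and $\|\alpha\beta\|_*\le\|\alpha\|_*\|\beta\|_*$. If $0\ne\alpha\in\mathcal O$, then $\|\alpha\|_*\ge1$ and $|\alpha|\ge\|\alpha\|_*^{1-k}$.*

The next lemma is a form of the high-low inequality ([12], [5], [2, Theorem 1.7]). We include a proof in our coordinates.

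**Lemma 2.3.** *Let $\mathcal L,\mathcal P\subset[-10,10]^3$ be finite, and let $I(r)$ count the pairs $(\omega,\omega')\in\mathcal L\times\mathcal P$ with $|D(\omega,\omega')|\le r$. Let $A(r)$ be the largest number of elements of $\mathcal P$ with $(t,y)$ in a square of side $r$. Let $B(r)$ be the largest number of elements of $\mathcal L$ with $(\theta,y-\theta t)$ in such a square. If $0<\delta\le r_0\le1$ and $I(\delta)=0$, then*

$$\frac{I(r_0)}{r_0}\lesssim\sum_{r=2^{-j}r_0\ge\delta,\ j\ge0}r^{-3/2}\big(|\mathcal P||\mathcal L|A(r)B(r)\big)^{1/2}.$$

*Proof.* Fix a smooth $\varphi\ge0$ of integral one, supported in $[-3,3]^2$ and positive on $[-2,2]^2$. Put $\varphi_r=r^{-2}\varphi(\cdot/r)$ and

$$F_r=\sum_{\mathcal P}\varphi_r(\cdot-(t,y)),\qquad G_r=\sum_{\mathcal L}\varphi_r(\cdot-(\theta,y-\theta t)).$$

Define $\mathcal RF(\theta,b)=\int F(t,\theta t+b)\,dt$ and $J(r)=\langle\mathcal RF_r,G_r\rangle$. The contribution of a pair to $J(r)$ is nonnegative, is $\gtrsim1/r$ if $|D|\le r$, and vanishes unless $|D|=O(r)$. Hence $J(r_0)\gtrsim I(r_0)/r_0$, and $J(r)=0$ when $r$ is below a small constant multiple of $\delta$.

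The Fourier transform of $\mathcal RF(\theta,\cdot)$ at $s$ is $\widehat F(-\theta s,s)$. By Plancherel's theorem,

$$\|\mathcal RF\|^2_{L^2(|\theta|\le13)}\lesssim\int|\widehat F(\xi)|^2\|\xi\|^{-1}d\xi.$$

Apply this to $F=F_r-F_{r/2}$, and use

$$|\widehat\varphi(r\xi)-\widehat\varphi(r\xi/2)|^2\lesssim\frac{r\|\xi\|}{(1+r^2\xi_1^2)(1+r^2\xi_2^2)}.$$

We get

$$\|\mathcal R(F_r-F_{r/2})\|^2_{L^2(|\theta|\le13)}\lesssim\frac1r\sum_{\omega,\omega'\in\mathcal P}\exp\Big(-\frac{|t-t'|+|y-y'|}{r}\Big)\lesssim\frac{|\mathcal P|A(r)}r.$$

Also $\|G_r\|_2^2\lesssim r^{-2}|\mathcal L|B(r)$. The adjoint $\mathcal R^*G(t,y)=\int G(\theta,y-\theta t)\,d\theta$ has the same form as $\mathcal R$, so these estimates hold with points and lines exchanged. Therefore

$$J(r)-J(r/2)=\langle\mathcal R(F_r-F_{r/2}),G_r\rangle+\langle F_{r/2},\mathcal R^*(G_r-G_{r/2})\rangle$$

is bounded by a constant times the term with index $r$ in the asserted sum. Now sum over the scales. Only $O(1)$ scales below $\delta$ contribute, and they are absorbed by the last term because $A$ and $B$ are nondecreasing. □

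## 3. Main results

We first give a planar algorithm and bound its number of queries. We then show that no algorithm has a smaller exponent.

**Assumption 3.1.** The set $C\subset\mathbb R^d$ is nonempty, closed and convex, $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$, and:

(A1) $f(x,\cdot)$ is convex for every $x$, $f(x,x)=0$ on $C$, and $f$ is pseudomonotone on $C$;

(A2) $f$ is of Lipschitz type, and the given step $\lambda>0$ satisfies $4\lambda\max\{c_1,c_2\}\le1$;

(A3) there are finitely many mappings $T_i$, each with nonempty compact convex values and $\kappa$-demicontractive for a given $\kappa<1$;

(A4) problem (1) has a solution $p\in\mathbb B$.

A *query* at $x\in\mathbb R^d$ returns the points $v(x),w(x)$ of (2) and, for each $i$, the point $y_i(x)$ of $T_ix$ nearest to $x$. We call $x$ an *$\varepsilon$-solution* if $\|x-v(x)\|\le\varepsilon$ and $\|x-y_i(x)\|\le\varepsilon$ for all $i$. An algorithm learns about $f$ and the $T_i$ only through queries, and its output counts as a query. All other computation is free. When $f=0$ and $C=\mathbb R^d$, we have $v(x)=w(x)=x$, and only the fixed point problem remains.

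**Algorithm 3.1** (for $d=2$).

***Initialization.*** *Given $0<\varepsilon<1$, put $a=(1-\sqrt\kappa)\varepsilon/3$, $S_1=a\mathbb Z^2\cap2\mathbb B$ and $n=1$.*

**Step 1.** *Query a point $x_n\in S_n$ that maximizes $\min_{\|e\|=1}|S_n\cap\Pi_a(x,e)|$ over $x\in S_n$. Stop if $x_n$ is an $\varepsilon$-solution.*

**Step 2.** *If $\|x_n-y_i(x_n)\|>\varepsilon$ for some $i$, let $e_n$ be the unit vector along $x_n-y_i(x_n)$. Otherwise let $e_n$ be the unit vector along $x_n-w(x_n)$.*

**Step 3.** *Set $S_{n+1}=S_n\setminus\Pi_a(x_n,e_n)$, increase $n$ by one and return to Step 1.*

**Lemma 3.1.** *Under Assumption 3.1, if $x_n$ is not an $\varepsilon$-solution, then $e_n$ is well defined and $\Phi_{e_n}(p-x_n)>3a$.*

*Proof.* We omit the index $n$. Suppose first that $y_i(x)=x-re$ with $r>\varepsilon$. By convexity, $T_ix\subset\{y:\langle y-x,e\rangle\le-r\}$. Since $p\in T_ip$,

$$r+\langle p-x,e\rangle\le\operatorname{dist}(p,T_ix)\le\mathcal H(T_ix,T_ip)\le\|x-p\|+\sqrt\kappa\,r.$$

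Thus $\Phi_e(p-x)\ge(1-\sqrt\kappa)r>3a$.

In the remaining case, $v=v(x)$ satisfies $\|x-v\|>\varepsilon$. With $w=w(x)$, the optimality conditions in (2) give

$$\lambda[f(x,w)-f(x,v)]\ge\langle x-v,w-v\rangle,\qquad\lambda[f(v,p)-f(v,w)]\ge\langle x-w,p-w\rangle.$$

Adding them and using $f(v,p)\le0$ and (A2), we obtain the usual estimate $\|w-p\|^2\le\|x-p\|^2-\frac12\|x-v\|^2$. Hence $w\ne x$ and

$$2\langle w-x,p-x\rangle>\|w-x\|^2+\varepsilon^2/2\ge\sqrt2\,\varepsilon\|w-x\|.$$

It follows that $\Phi_e(p-x)\ge-2\langle p-x,e\rangle>\varepsilon\ge3a$. □

The next lemma will select the scales at which incidences are counted. It uses the principle that a Lipschitz function is nearly affine where its slope is nearly maximal, familiar from Fitzpatrick [3] and Preiss [11].

Let $Q=[0,\infty)^2$, and let $g:Q\to\mathbb R$ be nondecreasing and 2-Lipschitz in each variable. Put

$$L_sg(z)=g(z_1+s,z_2)+g(z_1,z_2+s)-2g(z).$$

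Given $\sigma>3$ and $S>0$, call $(z,b)\in Q\times\mathbb R^2$ *admissible* if

$$b_1+b_2>\sigma,\qquad\inf_{0<s\le S}\frac{L_sg(z)}s>\sigma,$$

and $g(z+v)\ge g(z)+\langle b,v\rangle-o(\|v\|)$ as $v\to0$ in $Q$. In this case $1<\sigma-2<b_i\le2$ for $i=1,2$.

**Lemma 3.2.** *Let $(z^0,b^0)$ be admissible and $\eta>0$. There are $z\in Q$ with $\|z-z^0\|<\eta$, a number $0<h<\eta$ and $b\in\mathbb R^2$ with $b_1>\sigma-2$ such that*

(i) *$|g(z+v)-g(z)-\langle b,v\rangle|\le\eta h$ for all $v\in[0,h]^2$;*

(ii) *$L_sg(z)\ge\sigma s$ for $h\le s\le S$.*

*Proof.* Put $c=(b_1^0+b_2^0-\sigma)/4$, and write $\bar b=b+(4/c,4/c)$. Let $\mu$ be the supremum of $\|\bar b\|$ over admissible pairs $(z,b)$ with $\|z-z^0\|<\eta$. Let $\zeta>0$ be small in terms of $c$ and $\eta$. The constants $C_1,C_2,C_3$ below depend only on $c$.

Choose such a pair $(z^1,b)$ with $\|\bar b\|\ge\|\bar b^0\|$ and $\mu':=\|\bar b\|+\zeta^2>\mu$. Squaring the first inequality and using $\|b\|^2\le8$ gives $b_1+b_2\ge\sigma+3c$. Both coordinates of $e=\bar b/\|\bar b\|$ are at least $1/2$.

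Since $g$ is Lipschitz, there are $K>1$ and $\sigma'>\sigma$ such that, for every $r>0$,

$$L_sg(z^1+rv)\ge\sigma's\qquad(v\in Q\cap3\mathbb B,\ Kr\le s\le S). \tag{7}$$

Fix $r<\eta/3$ so small that the function

$$G(v)=\frac{g(z^1+rv)-g(z^1)}r-\langle b,v\rangle$$

is at least $-\zeta^2$ on $Q\cap(K+3)\mathbb B$. This function is 3-Lipschitz and $G(0)=0$. For $v\in Q\cap3\mathbb B$ and $0<s\le K$, we have

$$\frac{L_{rs}g(z^1+rv)}{rs}\ge\sigma+3c+\frac{L_sG(v)}s,\qquad L_sG(v)\ge-2\zeta^2-2G(v). \tag{8}$$

We claim that $G(w)\le C_3\zeta^2$ for every $w\in e+[0,\zeta]^2$. Fix $w$, put

$$\psi(v)=\mu'\|w-v\|-\langle\bar b,w-v\rangle\ge0,$$

and let $v$ minimize $G+\psi$ on $Q\cap3\mathbb B$. Since $\|w\|-\langle e,w\rangle\le\|w-e\|^2/2\le\zeta^2$, we have $\psi(0)=O(\zeta^2)$. Comparison with $0$ gives $G(v)\le C_1\zeta^2$ and $\psi(v)\le C_1\zeta^2$. As $\psi(v)\ge\|\bar b\|(\frac32\|v\|-2\|w\|)$, it follows that $\|v\|<2$.

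For $v'\ne w$,

$$\nabla\psi(v')=\bar b-\mu'\frac{w-v'}{\|w-v'\|},\qquad\|\nabla\psi(v')\|^2\le\frac{2\mu'\psi(v')}{\|w-v'\|}.$$

Put $s_0=(C_1+1)\zeta^2/c$. On $v+s_0\mathbb B$ we have $\psi=O(\zeta^2)$. Hence there is $C_2$ such that $\|w-v\|\ge C_2\zeta^2$ implies $\|\nabla\psi\|\le c$ on this ball.

Suppose that $\|w-v\|\ge C_2\zeta^2$. For $s\le s_0$, minimality gives $L_sG(v)\ge-L_s\psi(v)\ge-2cs$. For $s_0\le s\le K$, the same bound follows from (8). Put $b'=b-\nabla\psi(v)$, so that $b_1'+b_2'\ge\sigma+c$. By (7), (8) and minimality, the pair $(z^1+rv,b')$ is admissible. But $\|\bar b'\|=\mu'>\mu$, a contradiction.

Thus $\|w-v\|<C_2\zeta^2$, and the claim holds with $C_3=C_1+3C_2$. Take $z=z^1+re$ and $h=r\zeta$. If $(C_3+1)\zeta\le\min\{\eta,c\}$, then the claim gives (i), and together with (7) and (8) it gives (ii). □

Let $N(a)$ be the largest number of points $x_i\in2\mathbb B\subset\mathbb R^2$ that admit unit vectors $e_i$ with $x_j\notin\Pi_a(x_i,e_i)$ for all $i\ne j$. Such points are $a/2$-separated, so $N(a)=O(a^{-2})$.

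**Lemma 3.3.** *As $a\to0$, we have $N(a)\le a^{-4/3-o(1)}$.*

*Proof.* Suppose not. Then along a sequence $a\to0$ there are configurations of $a^{-\nu+o(1)}$ points, with $4/3<\nu\le2$. Keeping a quarter of the points and rotating, we may assume that each direction points along some $(1,\theta)$ with $|\theta|\le1$. We obtain sets $X\subset[-2,2]^2\times[-1,1]$ which, by (5), satisfy

$$|D(\omega,\omega')|\ge\max\big\{a/2,\sqrt{2a(t'-t)}\big\}\qquad(\omega\ne\omega'\in X,\ t'\ge t). \tag{9}$$

*Step 1: boxes and regularization.* The *box of size $(u,w)$* centered at $\omega\in\mathbb R^3$ is

$$R(\omega;u,w)=\{\omega':|t'-t|\le u,\ |\theta'-\theta|\le w,\ |D(\omega,\omega')|\le uw\}.$$

Let $m(u,w)$ be the largest number of points of $X$ in a box of this size. We use the following covering fact.

**(C)** If $u\le U$, $w\le V$ and $uV\le Z$, then the set $\{\omega':|t'-t|\le U,\ |\theta'-\theta|\le V,\ |D(\omega,\omega')|\le Z\}$ is covered by $O(UVZ/(u^2w^2))$ boxes of size $(u,w)$.

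Indeed, $O(UV/(uw))$ pairs $(t_0,\theta_0)$ suffice to approximate $(t',\theta')$ within $(u,w)$. For each pair, $y'-\theta_0(t'-t_0)$ ranges over an interval of length $O(Z+uV)=O(Z)$.

Let $l=\lfloor\log\log(1/a)\rfloor$ and $\Gamma=l^{-1}\mathbb Z^2\cap[0,l]^2$. For $z\in\Gamma$ and $(u,w)=(a^{z_1},a^{z_2})$, partition $\mathbb R^3$ into the *$z$-cells*

$$t\in[t_0,t_0+u/2),\quad\theta\in[\theta_0,\theta_0+w),\quad y-\theta_0t\in[y_0,y_0+uw/2),$$

where $t_0,\theta_0,y_0$ are integer multiples of the respective lengths. A cell lies in the box of size $(u,w)$ centered at any of its points, and each box of this size meets $O(1)$ cells.

Dyadic pigeonholing gives a subset of $X$ of relative size $\chi=a^{o(1)}$ and numbers $n_z$ such that every $z$-cell meeting the subset contains between $n_z$ and $2n_z$ points of $X$. There are at most $|X|/n_z$ such cells. Whenever a $z$-cell contains fewer than $\chi n_z/(2|\Gamma|)$ remaining points of the subset, delete those points. Each cell is emptied at most once, so at least half of the subset survives. Rename the surviving set $X$.

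For sizes coming from $\Gamma$, every box centered at a point of $X$ now contains at least $a^{o(1)}m(u,w)$ points. By (C), this extends to all sizes $(a^{z_1},a^{z_2})$, locally uniformly in $z\in Q$.

The functions $\log_a(m(a^{z_1},a^{z_2})/|X|)$ are nondecreasing in each variable. By (C), they are 2-Lipschitz in each variable up to an additive $o(1)$. After passing to a subsequence,

$$m(a^{z_1},a^{z_2})=|X|\,a^{g(z)+o(1)}$$

locally uniformly on $Q$. Here $g(0)=0$, and $g$ is nondecreasing and 2-Lipschitz in each variable.

*Step 2: the exponent $4/3$.* Let $z\in Q$ satisfy $z_1+2z_2=1$, so that $uw^2=a$. Take distinct $\omega,\omega'\in X\cap R(\omega_0;u/4,w)$ with $t'\ge t$. By (9),

$$w(t'-t)\le\tfrac12\sqrt{2a(t'-t)}\le\tfrac12|D(\omega,\omega')|.$$

Then (6) and (9) give $|D(\omega_0,\omega')-D(\omega_0,\omega)|\ge a/4$. Hence $m(u,w)\lesssim m(u/4,w)\lesssim1/w$, which means that

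$$g(z)\ge\nu-z_2\qquad(z_1+2z_2=1).$$

Choose $4/3<\alpha<\nu$ and put $b^0=(\alpha,2\alpha-1)$. Then $b_1^0+b_2^0=3\alpha-1>3$. The function $g(z)-\langle b^0,z\rangle$ vanishes at $0$ and is at least $\nu-\alpha>0$ when $z_1+2z_2=1$. Its minimum on $\{z\in Q:z_1+2z_2\le1\}$ is therefore attained at a point $z^0$ with

$$S_0:=(1-z_1^0-2z_2^0)/2>0.$$

Minimality and monotonicity give $L_sg(z^0)\ge(3\alpha-1)\min\{s,S_0\}$. Fix $\sigma>3$ and $S>S_0$ with $\sigma S<(3\alpha-1)S_0$. Then $(z^0,b^0)$ is admissible.

*Step 3: rescaling.* Choose $\eta>0$ so small that, with $\beta=5\eta/(\sigma-3)$,

$$\beta<1,\qquad\beta+13\eta<(\sigma-3)/2,\qquad S_0+2\eta<S. \tag{10}$$

Take $z,h,b$ from Lemma 3.2. Put $(u,w)=(a^{z_1},a^{z_2})$, $n=m(u,w)$ and $\Delta=a^h$. Fix $\omega_0\in X$ and pass to the coordinates

$$\Big(\frac{t-t_0}u,\ \frac{D(\omega_0,\omega)}{uw},\ \frac{\theta-\theta_0}w\Big).$$

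This change divides $D$ by $uw$ and maps boxes of size $(uu',ww')$ onto boxes of size $(u',w')$. From now on $X$, $D$ and $m$ refer to the new coordinates, and $a$ is small. Since $a/(uw^2)\ge a^{2S_0+3\eta}$, inequality (9) implies

$$D(\omega,\omega')^2\ge a^{2S_0+3\eta}(t'-t)\qquad(\omega,\omega'\in X,\ t'>t). \tag{11}$$

Let $R$ be a box of size $(\Delta^{s_1},\Delta^{s_2})$ with $s\in[0,1]^2$. Lemma 3.2(i) and Step 1 give

$$n\Delta^{\langle b,s\rangle+2\eta}\le|X\cap R|\le n\Delta^{\langle b,s\rangle-2\eta}, \tag{12}$$

where the lower bound requires the center to be in $X$. Lemma 3.2(ii) and (C) give

$$m(r,1)\,m(1,r)\lesssim n^2r^\sigma\Delta^{-2\eta}\qquad(a^S\le r\le7\Delta). \tag{13}$$

*Step 4: many forward incidences at scale $\Delta$.* Choose a maximal family of disjoint boxes $R_i=R(\omega_i;1,\Delta)$ with centers in $X\cap[-1,1]^3$. By (6), the boxes $R(\omega_i;2,2\Delta)$ cover $X\cap[-1,1]^3$. By (12) and (C), the family has $\gtrsim\Delta^{4\eta-b_2}$ members, and each contains at least $n\Delta^{b_2+2\eta}$ points.

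For $0\le s\le1$, the part of $R_i$ over a $t$-interval of length $\Delta^s$ is covered by $O(\Delta^{-s})$ boxes of size $(\Delta^s,\Delta)$. It therefore contains

$$O\big(n\Delta^{(b_1-1)s+b_2-2\eta}\big) \tag{14}$$

points of $X$. For $s=\beta$ this is $o(|X\cap R_i|)$, because $(b_1-1)\beta\ge5\eta$.

Put $\varrho=\Delta^\beta$, and round a median of $t$ on $X\cap R_i$ to $\tau_i\in\varrho\mathbb Z$. By (14), at least a third of $X\cap R_i$ has $t\le\tau_i$, and at least a third has $t\ge\tau_i+2\varrho$. There are $O(1/\varrho)$ possible values of $\tau_i$. Retain only the boxes with the most frequent value $\tau$, and put

$$\mathcal L=\bigcup_i\{\omega\in X\cap R_i:t\le\tau\},\qquad\mathcal P=\{\omega\in X\cap[-10,10]^3:t\ge\tau+\varrho\}.$$

Then $|\mathcal L|\gtrsim n\Delta^{\beta+6\eta}$.

Let $\omega\in\mathcal L\cap R_i$. By (14) with $s=1$, there are $\gtrsim\Delta^{1-b_1+4\eta}$ points $\omega'\in X\cap R_i$ with $t'\ge\tau+2\varrho$ whose first coordinates are more than $2\Delta$ apart. The boxes $R(\omega';\Delta,1)$ are disjoint. Each contains at least $n\Delta^{b_1+2\eta}$ points $\omega''\in X$, all of which belong to $\mathcal P$. By (6), we have $|D(\omega,\omega')|\le4\Delta$ and then $|D(\omega,\omega'')|\le7\Delta$. In the notation of Lemma 2.3,

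$$I(7\Delta)\gtrsim n^2\Delta^{1+\beta+12\eta}. \tag{15}$$

*Step 5: contradiction.* By (10) and (11), every pair in $\mathcal L\times\mathcal P$ has $|D|\ge a^{S_0+2\eta}>a^S$, since $\varrho\ge a^\eta$. Thus $I(a^S)=0$. By (C), we have $|\mathcal L|,|\mathcal P|\lesssim n$, $A(r)\lesssim m(r,1)$ and $B(r)\lesssim m(1,r)$. Lemma 2.3, (13) and (15) yield

$$\Delta^{\beta+12\eta}\lesssim\Delta^{-\eta}\sum_{j\ge0}(2^{-j}\Delta)^{(\sigma-3)/2}\lesssim\Delta^{(\sigma-3)/2-\eta}.$$

As $\Delta\to0$, this contradicts (10). □

**Theorem 3.1.** *Let Assumption 3.1 hold with $d=2$. For every $\eta>0$, Algorithm 3.1 finds an $\varepsilon$-solution within*

$$C_\eta\big((1-\sqrt\kappa)\varepsilon\big)^{-4/3-\eta}$$

*queries, where $C_\eta$ depends only on $\eta$.*

*Proof.* Choose $p'\in S_1$ with $\|p'-p\|\le a$. By Lemma 3.1, every unsuccessful query has $\Phi_{e_n}(p'-x_n)>a$. Hence $p'$ is never removed.

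Let $q$ be the maximum in Step 1. To each $x\in S_n$ assign a direction whose parabola contains at most $q$ points of $S_n$, including $x$. Join two points if one lies in the parabola of the other. This graph has average degree at most $2(q-1)$, and its independent sets have at most $N(a)$ elements. Lemma 2.1 gives $q\ge|S_n|/(2N(a))$.

After $n$ unsuccessful queries we therefore have

$$1\le|S_{n+1}|\le|S_1|\exp\big(-n/(2N(a))\big).$$

So there are at most $1+2N(a)\log|S_1|$ queries, and Lemma 3.3 completes the proof. □

We turn to the lower bound. Regard $\mathbb R^2$ as a coordinate plane of $\mathbb R^d$, and let $E$ be the set of unit vectors along $(1,\theta)$ with $|\theta|\le1$. Any two vectors of $E$ have a nonnegative inner product. The two extreme ones are orthogonal, so

$$\text{for every }v\in\mathbb R^d\text{ there is }e\in E\text{ with }\Phi_e(v)\ge\|v\|/4. \tag{16}$$

**Lemma 3.4.** *Let $d\ge2$ and $\eta>0$. For every sufficiently small $\rho>0$ there are a finite set $P\subset\mathbb B$ with $|P|\ge\rho^{-(d-2/3)+\eta}$ and a map $e:\mathbb R^d\to E$ such that*

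$$|P\cap\Pi_\rho(z,e(z))|\le1\quad\text{for every }z\in\mathbb R^d.$$

*Proof.* Fix an integer $J$ and a ring $\mathcal O$ of rank $k$ as in Lemma 2.2. Implied constants may depend on $J$, $\mathcal O$ and $d$. Let $M$ be a sufficiently large integer. For $1\le j\le J$, put

$$M_j=M^{2^{J-j}},\qquad Q_j=4^{J-j}M_j,\qquad\gamma_j=M_j^{-3k},\qquad W=M_1^4.$$

Thus $M_{j+1}^2=M_j$ and $\gamma_{j+1}^2=\gamma_j$. By Lemma 2.2,

$$0\ne\alpha\in\mathcal O,\quad\|\alpha\|_*=O(M_j^3)\quad\Longrightarrow\quad|\alpha|>4\gamma_j. \tag{17}$$

*Step 1: the alphabets.* There are $\gtrsim M_j^{4k}$ pairs $(x,y)\in\mathcal O^2$ with $\|x\|_*\le M_j$ and $\|y\|_*\le M_j^3$. On these pairs, the integer vector

$$\big(\operatorname{Tr}y,\ \|y\|_*^2,\ \|y-x\|_*^2,\ \|y-2x\|_*^2\big) \tag{18}$$

takes $O(M_j^{21})$ values. Choose its most frequent value, and let $P_j$ be the set of *all* pairs in $\mathcal O^2$ with that value. Then $|P_j|\ge M_j^{4k-22}$. Since

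$$\|y\|_*^2-2\|y-x\|_*^2+\|y-2x\|_*^2=2\|x\|_*^2,$$

all pairs in $P_j$ have the same $\|x\|_*\le M_j$ and the same $\|y\|_*\le M_j^3$.

We claim that every $(X,Y)\in\mathbb R^2$ has at least one of the following properties:

(a) some $(x,y)\in P_j$ satisfies $|X-x|\le2\gamma_j/W$ and $|Y-y|\le2\gamma_j/W$;

(b) for some $i\in\{0,1,2\}$, all $(x,y)\in P_j$ satisfy $|(y-Y)-i(x-X)|>\gamma_j/W$.

If (b) fails, then for $i=0,1,2$ there is $(x_i,y_i)\in P_j$ such that $\alpha_i=y_i-ix_i$ is within $\gamma_j/W$ of $Y-iX$. Hence $|\alpha_0-2\alpha_1+\alpha_2|\le4\gamma_j/W$, and (17) forces $\alpha_0-2\alpha_1+\alpha_2=0$. The pair $(x,y)=(\alpha_0-\alpha_1,\alpha_0)$ then satisfies $y-ix=\alpha_i$ for $i=0,1,2$. It has the prescribed value of (18), so it belongs to $P_j$, and it satisfies (a).

*Step 2: the points.* Put $\ell_1=W^{-2}$ and $\ell_{j+1}=\ell_j\gamma_jW^{-3}$. Then

$$\ell_j\gamma_j^2=\gamma_1^2W^{1-3j}\qquad(1\le j\le J). \tag{19}$$

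A *word* of length $j$ is an element of $P_1\times\dots\times P_j$. Each word $\mathbf u$ receives a center $c_{\mathbf u}\in\mathbb R^2$ and a slope $\theta_{\mathbf u}\in\mathcal O$. Both are zero for the empty word. If $\mathbf u$ has length $j-1$ and $(x,y)\in P_j$, set

$$c_{\mathbf u(x,y)}=c_{\mathbf u}+\ell_j(x,\theta_{\mathbf u}x+y),\qquad\theta_{\mathbf u(x,y)}=\theta_{\mathbf u}+Q_jx.$$

All slopes are $O(M_1^2)$, and all vectors $(x,\theta_{\mathbf u}x+y)$ are $O(M_1^3)$. Both are $o(W)$. In particular, the center of every extension of $\mathbf u$ is within $W\ell_j/5$ of $c_{\mathbf u}$.

*Step 3: the directions.* Let $z\in\mathbb R^2$ with $|z_1|\le1$. Starting from the empty word, we proceed as follows. At a word $\mathbf u$ of length $j-1<J$, write

$$z=c_{\mathbf u}+\ell_j(X,\theta_{\mathbf u}X+Y).$$

If (a) holds, append a pair $(x,y)$ given by (a). Otherwise stop and put $\theta(z)=\theta_{\mathbf u}+i$, with $i$ given by (b). If a word $\mathbf u$ of length $J$ is reached, stop and put $\theta(z)=\theta_{\mathbf u}$.

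Let $\mathbf p$ be a word of length $J$ other than the word at which this procedure stops. Let $\mathbf u$ be their longest common prefix, of length $j-1$, and let $(x',y')$ be the $j$th letter of $\mathbf p$. Put $s=\theta(z)-\theta_{\mathbf u}$ and $\pi(t,y)=y-\theta(z)t$. With $X,Y$ as above,

$$\pi(c_{\mathbf u(x',y')}-z)=\ell_j\big[(y'-Y)-s(x'-X)\big]. \tag{20}$$

We show that the bracket exceeds $\gamma_j/W$ in absolute value.

Case 1. The procedure stops at $\mathbf u$. Then $s=i$, and the assertion is (b).

Case 2. The procedure appends $(x,y)\ne(x',y')$. Then $s=Q_jx+s'$, where $s'\in\mathcal O$ and

$$\|s'\|_*\le2\sqrt k+\sum_{l>j}Q_lM_l\le2\sqrt k+Q_j/3<Q_j/2.$$

Consider $\alpha=(y'-y)-s(x'-x)\in\mathcal O$, for which $\|\alpha\|_*=O(M_j^3)$. If $x=x'$, then $\alpha\ne0$. If $x\ne x'$, the equalities $\operatorname{Tr}y=\operatorname{Tr}y'$ and $\|x\|_*=\|x'\|_*$ give

$$\operatorname{Tr}\alpha=\operatorname{Tr}(s(x-x'))\ge\frac{Q_j}2\|x-x'\|_*^2-\|s'\|_*\|x-x'\|_*>0.$$

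So in either situation $|\alpha|>4\gamma_j$ by (17). By (a), the bracket in (20) differs from $\alpha$ by at most $2(1+|s|)\gamma_j/W\le\gamma_j$. This proves the assertion.

Moreover, $|\pi(c_{\mathbf p}-c_{\mathbf u(x',y')})|\le W^2\ell_{j+1}/5=\ell_j\gamma_j/(5W)$. Hence

$$|\pi(c_{\mathbf p}-z)|\ge\frac{\ell_j\gamma_j}{2W},\qquad|(c_{\mathbf p}-z)_1|\le3W^2\ell_j. \tag{21}$$

For $j=1$, the second inequality follows from $|z_1|\le1$. For $j>1$, it follows from (a) at the preceding level, which gives $|(c_{\mathbf u}-z)_1|\le2W^2\ell_j$.

*Step 4: the parabolas.* Apply the map $(t,y)\mapsto(t,y/W)$ to all points, keeping their names. Let $e(z)\in E$ point along $(1,\theta(z)/W)$. By (4), (21) and (19),

$$\Phi_{e(z)}(c_{\mathbf p}-z)\ge\frac{\big(\ell_j\gamma_j/(2W^2)\big)^2}{30W^2\ell_j}=\frac{\ell_j\gamma_j^2}{120W^6}\ge\rho_M:=M_1^{-6k-12J-24}.$$

If $|z_1|>1$, choose $e(z)$ by (16) with $v=-z$. All centers lie in $W^{-1}\mathbb B$, so $\Phi_{e(z)}(c_{\mathbf p}-z)\ge1/4-2/W\ge\rho_M$ for every $\mathbf p$.

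Thus, for every $z\in\mathbb R^2$, at most one word of length $J$ has its center in $\Pi_{\rho_M}(z,e(z))$. Taking $z$ to be a center shows that these centers are distinct. Let $P'$ be their set. The exceptional word, if there is one, is the word reached in Step 3. By (a) and (19), its center is within

$$\ell_J\gamma_J\le\rho_*:=M_1^{-6k(1-2^{-J})}$$

of $z$. Also,

$$|P'|\ge\prod_{j=1}^JM_j^{4k-22}=M_1^{(8k-44)(1-2^{-J})}.$$

*Step 5: the remaining coordinates.* Put $P=P'\times(4\rho_*\mathbb Z^{d-2}\cap\frac12\mathbb B)$, with $P=P'$ when $d=2$. Let $e(z)$ depend only on the first two coordinates of $z$.

Suppose that $p\in P\cap\Pi_{\rho_M}(z,e(z))$. Projection onto $\mathbb R^2$ does not increase $\Phi_{e(z)}$, so the planar part of $p$ is the exceptional center. Consequently,

$$\|p-z\|<\rho_M+\langle p-z,e(z)\rangle\le2\rho_*.$$

This determines $p$ uniquely. Finally,

$$\liminf_{M\to\infty}\frac{\log|P|}{\log(1/\rho_M)}\ge(1-2^{-J})\frac{8k-44+6k(d-2)}{6k+12J+24}.$$

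Choose first $J$ and then $k$ so that the right-hand side exceeds $d-2/3-\eta/2$. Given a small $\rho$, take the largest $M$ with $\rho_M\ge\rho$. Since $\rho_{M+1}/\rho_M\to1$, the lemma follows. □

We now realize these directions by quasi-nonexpansive mappings.

**Lemma 3.5.** *Let $\rho>0$, $p\in\mathbb R^d$ and $e:\mathbb R^d\to E$. There is a quasi-nonexpansive mapping $T$ on $\mathbb R^d$ with nonempty compact convex values such that*

(i) *$F(T)=\{p\}$, $Tp\subset p+\rho\mathbb B$, and $I-T$ is demiclosed at zero;*

(ii) *if $p\notin\Pi_\rho(x,e(x))$, then the point of $Tx$ nearest to $x$ is $x-\rho e(x)$.*

*Proof.* Put $Tp=K:=p-\rho\operatorname{conv}(E\cup\{0\})$. Let $x\ne p$. If $p\notin\Pi_\rho(x,e(x))$, take $e=e(x)$ and $r=\rho$. Otherwise choose $e$ by (16) with $v=p-x$, and take $r=\min\{\rho,\|x-p\|/4\}$. In both cases $0<r\le\min\{\rho,\Phi_e(p-x)\}$. Define

$$Tx=(K+\|x-p\|\mathbb B)\cap\{y:\langle y-x,e\rangle\le-r\}.$$

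This set is compact and convex. It contains $x-re=(p-re)+(x-p)$, which is therefore its point nearest to $x$. This proves (ii). It also gives

$$\operatorname{dist}(x,Tx)\ge\min\{\rho,\|x-p\|/4\},$$

from which (i) follows.

It remains to show that $\mathcal H(Tx,K)\le\|x-p\|$. By definition, $Tx\subset K+\|x-p\|\mathbb B$. Conversely, let $q\in K$. Then $\langle q-p,e\rangle\le0$, so

$$\langle q-x,e\rangle+r\le\langle p-x,e\rangle+\Phi_e(p-x)=\|x-p\|.$$

The projection of $q$ onto the half-space in the definition of $Tx$ is thus within $\|x-p\|$ of $q$, and hence belongs to $Tx$. □

**Theorem 3.2.** *Let $d\ge2$, $\eta>0$ and $0<\varepsilon<\varepsilon_0(d,\eta)$. Consider any deterministic or randomized algorithm that makes at most $n$ queries. There is an instance of Assumption 3.1 on which it finds an $\varepsilon$-solution with probability at most*

$$n\,\varepsilon^{\,d-2/3-\eta}.$$

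*This instance has $f=0$, $C=\mathbb R^d$ and one quasi-nonexpansive mapping $T$ with compact convex values. Moreover, $T$ has a unique fixed point $p$, $Tp\subset p+2\varepsilon\mathbb B$, and $I-T$ is demiclosed at zero.*

*Proof.* Apply Lemma 3.4 with $\rho=2\varepsilon$ and with $\eta/2$ in place of $\eta$. For small $\varepsilon$ we have $|P|\ge\varepsilon^{-(d-2/3)+\eta}$. We may assume that $n<|P|$. For $p\in P$, let $T^{(p)}$ be the mapping of Lemma 3.5.

Fix the random choices of the algorithm, and answer each query $x$ with the nearest point $x-\rho e(x)$. The sets $\Pi_\rho(x,e(x))$ associated with its queries contain at most $n$ points of $P$ in total. For every other $p\in P$, this is exactly the run of the algorithm on $T^{(p)}$, and every queried point has residual $2\varepsilon$.

For a uniformly random $p\in P$, the probability of success is therefore at most $n/|P|$. After averaging over the random choices of the algorithm, the same bound holds for some fixed $p$. □

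For $d=2$ and fixed $\kappa$, Theorems 3.1 and 3.2 show that the deterministic and the bounded-error randomized query complexities both equal $\varepsilon^{-4/3+o(1)}$. Lemmas 3.3 and 3.4 also give the geometric statement $N(a)=a^{-4/3+o(1)}$.

**Remark 3.1.** With $T_i=T$ for all $i$, the instances of Theorem 3.2 satisfy every hypothesis that [17] places on the problem, except (3). For comparison, suppose that a single $\kappa$-demicontractive mapping satisfies (3). If $y=x-re$ is a nearest point of $Tx$ and $r>0$, then $\|y-p\|^2\le\|x-p\|^2+\kappa r^2$, that is,

$$\langle x-p,e\rangle\ge(1-\kappa)r/2.$$

The Mann step $x\mapsto x-\frac12(1-\kappa)re$ lowers $\|x-p\|^2$ by at least $(1-\kappa)^2r^2/4$. It therefore reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ queries in every dimension. Without (3), Theorem 3.2 rules out this bound for all algorithms already in $\mathbb R^3$.

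Under (3), each unsuccessful query also gives a half-space with $x$ on its boundary that contains $p+\frac12(1-\kappa)\varepsilon\mathbb B$. By Grünbaum's inequality [4], the center of gravity method then needs $O(\log(1/\varepsilon))$ queries for fixed $d$ and $\kappa$.

**Remark 3.2.** Convexity of the values cannot be omitted from Theorem 3.1. For one demicontractive mapping with arbitrary compact values, the complexity in $\mathbb R^d$ is $\Theta(\varepsilon^{-d})$. A grid search gives the upper bound, because $(1-\sqrt\kappa)\operatorname{dist}(x,Tx)\le2\|x-p\|$.

For the lower bound, fix a unit vector $e$ and put $Tp=K=[p-2\varepsilon e,p]$. For $x\ne p$, let $r=\min\{2\varepsilon,\|x-p\|/2\}$ and

$$Tx=\{x-re\}\cup\{y\in K+\|x-p\|\mathbb B:\|y-x\|\ge2r\}.$$

Every point of $K$ is within $2r$ of $Tx$, so $\mathcal H(Tx,K)\le\|x-p\|$. Also $F(T)=\{p\}$. The answer at $x$ is $x-2\varepsilon e$ unless $\|x-p\|<4\varepsilon$. Choosing $p$ from a grid of spacing $8\varepsilon$ and arguing as in Theorem 3.2 gives the lower bound.

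## 4. Conclusion

For convex-valued demicontractive mappings of the plane accessed through nearest points, deleting the endpoint condition raises the number of queries from $O(\log(1/\varepsilon))$ to $\varepsilon^{-4/3+o(1)}$. No choice of inertial terms, step sizes or viscosity terms can lower this exponent, since the lower bound applies to every algorithm using these queries. For one mapping in dimension $d\ge3$, the exponent lies between $d-2/3$ and $d$, and we do not determine it. Our lower bound does not address continuous mappings or queries that reveal the whole set $Tx$.
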